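# Efficient estimation of integrated volatility in presence of self-similar components with unknown laws and multiple indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacod and Todorov showed that integrated volatility can be estimated from $n$ equidistant observations at the rate $\sqrt n$, despite infinite variation jumps, if the jumps are stable-like with finitely many indices lying on a grid. We show that self-similarity can replace the stable law, the independence of the increments and the semimartingale property. To an Itô semimartingale with stable-like jumps and bounded, regular coefficients we add finitely many integrals with respect to self-similar processes with stationary increments and indices in $(1/2,1)$. These processes are integrable and weakly dependent. They are independent of one another, of their integrands and of the noise driving the semimartingale. Their laws, their indices and their number are unknown, and there is no grid condition. We construct an estimator with a feasible central limit theorem at the rate $\sqrt n$. Its asymptotic variance depends on the components only through their indices, and equals the classical bound exactly when no index is below $3/4$. For constant volatility, it is the efficiency bound of the model in which the components are fractional Brownian motions. Without weak dependence, the rate $\sqrt n$ can be unattainable.

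**AMS subject classifications:** 62M09, 62G20, 60F05, 60G18.

**Keywords:** Efficiency Bound, Fractional Brownian Motion, Gradual Jumps, Integrated Volatility, Jump Activity, Self-Similar Process.

## 1 Introduction

We consider a process $X$ observed at the times $i/n$, $i=0,\dots,n$. It is the sum of a Brownian integral $\int_0^t\sigma_s\,dW_s$ and of other terms, which are smaller at high frequency but may have infinite variation. We want to estimate the integrated volatility $C=\int_0^1c_s\,ds$, where $c_s=\sigma_s^2$.

In the absence of the other terms, the best rate is $\sqrt n$ and the benchmark variance is $2\int_0^1c_s^2\,ds$. With arbitrary infinite variation jumps this rate is lost [11]. Jacod and Todorov [12, 13] recovered it for stable-like jumps. Their method uses the explicit form of the characteristic exponent of a stable law, which is a power of the frequency.

Stable Lévy processes are self-similar and have independent increments. If jumps take some time to be completed, overshoot, or arrive in clusters, both the independence of the increments and the stable law may fail, while self-similarity can survive. Gradual jumps and return persistence are known to distort volatility measurements [1]. We therefore ask the two questions of [13] when only the scaling of the extra terms is assumed. Is the rate $\sqrt n$ still attainable? If so, what is the best variance?

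We answer them for finitely many self-similar components with indices in $(1/2,1)$, added to a semimartingale with stable-like jumps. The components are assumed integrable, weakly dependent, mutually independent and exogenous. Their laws are otherwise unrestricted, so each of them is an infinite-dimensional nuisance parameter. Let $\mathcal H$ be the set of all indices, a jump activity index $\beta$ being counted as $H=1/\beta$.

1. A single estimator, which uses no knowledge of $\mathcal H$ or of the laws, converges at the rate $\sqrt n$ with conditional variance $V(\mathcal H)\int_0^1c_s^2\,ds$, for an explicit constant $V(\mathcal H)$ (Theorem 3).
2. For constant volatility and fractional Brownian components, no regular estimator has a smaller variance (Theorem 4). So not knowing the laws costs no more than the Gaussian case does. We have $V(\mathcal H)=2$ if all indices are at least $3/4$, and $V(\mathcal H)>2$ otherwise.
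3. If weak dependence is dropped, the rate $\sqrt n$ can be impossible, even with one component of known law (Theorem 5).

As in [12, 13], we start from local empirical characteristic functions, but we vary the time lag $k$ together with the frequency $v$. A component of index $H$ then contributes an unknown function of the single variable $vk^H$. Such a function can be removed exactly without being estimated. Two further facts complete the argument. The indices can be located with no smoothness assumption on the unknown functions. Also, every combination of lags that removes fractional Brownian motions can be converted, with no change in asymptotic variance, into one that removes all components with the same indices.

Section 2 gives the model, earlier results and examples. Section 3 contains an expansion of the initial statistics. Section 4 defines the estimator and states the main results, which are proved in Section 5.

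## 2 The model and earlier results

### 2.1 The general setting

On a filtered space $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},\mathbb P)$ we have
$$X_t=X_0+\int_0^tb_s\,ds+X^c_t+\delta*(\underline p-\underline q)_t+\delta'*\underline p_t+\sum_{m=1}^M\int_0^t\gamma^m_s\,dY^m_s,\qquad X^c_t=\int_0^t\sigma_s\,dW_s. \tag{2.1}$$
Here $W$ is an $(\mathcal F_t)$-Brownian motion and $\underline p$ is an $(\mathcal F_t)$-Poisson measure on $\mathbb R_+\times E$ with compensator $\underline q=dt\otimes\lambda(dz)$. The processes $b,\sigma,\gamma^m$ are progressively measurable, and $\delta,\delta'$ are predictable. The last sum is described in Section 2.3. We write $\overline F_t(x)=\lambda(\{z:|\delta(t,z)|>x\})$, and $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$.

**Assumption (A):** *There are constants $\Gamma$, $r\in(0,1)$, $r'\in(1,2)$ and functions $J,J':E\to[0,1]$ with $\int(J^{r'}+J')\,d\lambda<\infty$, such that*
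$$|b_t|+|\sigma_t|\le\Gamma,\qquad|\delta(t,z)|\le J(z),\qquad|\delta'(t,z)|^r\wedge1\le J'(z),$$
$$\|b_t-b_s\|_2+\|\sigma_t-\sigma_s\|_2\le\Gamma|t-s|^{1/2},\qquad\|\delta(t,z)-\delta(s,z)\|_2\le\Gamma J(z)|t-s|^{1/2}.$$
*There are also $M'\ge0$ distinct numbers $\beta_l\in[1,2)$, and càdlàg or càglàd processes $a^l$ with values in $[0,\Gamma]$ and $\int_0^1a^l_t\,dt>0$ a.s., such that*
$$\Big|\overline F_t(x)-\sum_{l=1}^{M'}a^l_t\,x^{-\beta_l}\Big|\le\Gamma x^{-r},\qquad0<x\le1. \tag{2.2}$$

This is essentially the assumption of [13] after localization, with indices below $1$ absorbed in the remainder and with each index actually present.

### 2.2 Some known results

Take first $M=0$. The estimator of [13] has rate $\sqrt n$ and variance $4\int_0^1c_s^2\,ds$, provided all the numbers $2-\beta_l$ are multiples of a common step for which a lower bound is known. With a single index, the variance $2\int_0^1c_s^2\,ds$ is attained in [12] for symmetric jumps or an index below $3/2$, and in [3] for an index below $8/5$. Mies [15] treats Lévy processes with several stable-like components.

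For Brownian motion plus fractional Brownian motion, the value $H=3/4$ is the threshold found by Cheridito [5]. Chong, Delerue and Mies [6] obtain optimal rates with stochastic coefficients, one Gaussian fractional component and no jumps, by extrapolating over time lags. They also allow $H<1/2$ and correlation with $W$, which we do not. Local asymptotic normality for one fractional component is studied in [4].

The closest work is that of Mies and Podolskij [16]. They estimate the parameters of a sum of a known number of linear fractional stable motions with constant coefficients, and they too vary both frequency and lag. In all these papers, the small-scale law of the terms to be removed belongs to a known parametric family.

### 2.3 The self-similar components

For a process $Y$ we put $\nabla Y(t)=Y_{t+2}-2Y_{t+1}+Y_t$.

**Assumption (S):**

*(i) Each $Y^m$ has stationary increments, is self-similar with index $H_m\in(1/2,1)$, and satisfies $0<\mathbb E|Y^m_1|<\infty$.*

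*(ii) For some $\varpi>0$, all $t\ge1$ and all $|x|,|y|\le t^{1/2-H_m}$,*
$$\big|\mathrm{Cov}\big(e^{\mathrm ix\nabla Y^m(0)},e^{\mathrm iy\nabla Y^m(t)}\big)\big|\le\Gamma\,t^{-1-\varpi}. \tag{2.3}$$

*(iii) The processes $Y^1,\dots,Y^M$ and $\gamma=(\gamma^1,\dots,\gamma^M)$ are independent, and the $Y^m$ are $\mathcal F_0$-measurable. Moreover $|\gamma^m_t|\le\Gamma$, $\|\gamma^m_t-\gamma^m_s\|_2\le\Gamma|t-s|^{1/2}$, and $\int_0^1(\gamma_t^m)^2dt>0$ a.s.*

The measurability condition says that $W$ and $\underline p$ keep their properties when the paths of the $Y^m$ are revealed. The coefficients $b,\sigma,\delta,\delta'$ may depend on these paths, and $\gamma$ may depend on $W$ and $\underline p$.

The integrals $Z^m_t=\int_0^t\gamma^m_s\,dY^m_s$ are limits in $L^1$ of Riemann sums. Indeed, for $s<s'<t$ we have $\|(\gamma^m_{s'}-\gamma^m_s)(Y^m_t-Y^m_{s'})\|_1\le K(t-s)^{H_m+1/2}$, and the exponent exceeds $1$. The sewing lemma [8], applied in $L^1$, gives the existence of $Z^m$ and the bound
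$$\|Z^m_t-Z^m_s-\gamma^m_s(Y^m_t-Y^m_s)\|_1\le K(t-s)^{H_m+1/2}. \tag{2.4}$$
The set of indices of the model is
$$\mathcal H=\{H_1,\dots,H_M\}\cup\{1/\beta_1,\dots,1/\beta_{M'}\}\subset(1/2,1].$$

**Proposition 1** *Let $H\in(1/2,1)$. The following processes, when not zero, satisfy (i) and (ii) of (S).*

*(a) Strictly stable Lévy processes of index $1/H$.*

*(b) The processes $Y_t=\int\big((t-s)_+^{H-1/\alpha}-(-s)_+^{H-1/\alpha}\big)dL_s$, where $L$ is a centered $\alpha$-stable Lévy process, $1<\alpha\le2$ and $H\ne1/\alpha$. They include fractional Brownian motion.*

*(c) The sums of pulses*
$$Y_t=\int\rho^H\Big(G\big(\tfrac{t-s}\rho\big)-G\big(\tfrac{-s}\rho\big)\Big)\,\widetilde N(ds,d\rho,dG),$$
*where $\widetilde N$ is a compensated Poisson measure with intensity $ds\,\rho^{-2}d\rho\,\mathbb Q(dG)$ for $s\in\mathbb R$, $\rho>0$. Here $\mathbb Q$ is the law of any random profile*
$$G(s)=\sum_{j=1}^{n_G}\epsilon_j1_{\{s\ge\tau_j\}}+\int_{[0,1]}(s-\tau)_+\,\nu(d\tau)$$
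*with $\tau_j\in[0,1]$ and $\nu$ a signed measure of total mass $0$, such that $n_G+\sum_j|\epsilon_j|+|\nu|([0,1])$ is square-integrable.*

Class (c) is a variant of the fractal sums of pulses of [7]. Events of size $\rho^H>x$ occur at the rate $x^{-1/H}$, as for stable jumps, but each event unfolds over time. It can be a gradual jump, a jump followed by a correction, or a cluster of jumps. The law $\mathbb Q$ is unknown.

## 3 Initial estimators

We put $\ell=\log n$ and
$$\theta_n=\exp(\ell^{1/4}),\qquad k_n=\lceil\exp(\ell^{1/2})\rceil,\qquad v_n=\exp(-\ell^{3/4}).$$
All that we use is the following property:
$$\text{in the list }\ \ell,\ \theta_n,\ k_n,\ 1/v_n,\ n,\ \text{ each term eventually exceeds every fixed power of the previous one.} \tag{3.1}$$

The symmetrized increments at lag $k$ are $\nabla^k_iX=X_{(i+2k)/n}-2X_{(i+k)/n}+X_{i/n}$. We split $I=\{0,\dots,n-2k_n^2\}$ into blocks $B$ of consecutive integers with $\sqrt n/2\le|B|\le2\sqrt n$. With $\Phi(z)=-\log(|z|\vee\frac12)$ we set, for $v>0$ and $k\le k_n^2$,
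$$\widehat\Lambda_n(v,k)=\sum_B\frac{|B|}n\,\Phi\Big(\frac1{|B|}\sum_{i\in B}e^{\mathrm iv\sqrt n\,\nabla^k_iX}\Big). \tag{3.2}$$
For $k=1$ this is a version of the statistic of [12, 13].

To describe its behavior, let $\varphi_m$ be the characteristic function of $\nabla Y^m(0)$, and let $\chi(\beta)=\int_0^\infty y^{-\beta}\sin y\,dy$, which is positive. For $H\in\mathcal H$, $0<x\le1$ and $n$ large we define
$$g_H(x)=\frac1n\sum_{i\in I}\Big(-\sum_{m:\,H_m=H}\log\big|\varphi_m(xn^{1/2-H}\gamma^m_{i/n})\big|+\sum_{l:\,\beta_l=1/H}2\chi(\beta_l)\,a^l_{i/n}\,(xn^{1/2-H})^{\beta_l}\Big), \tag{3.3}$$
$$Q_k=\frac1{2k}\sum_{i\in I}(\nabla^k_iX^c)^2.$$
Both are random and depend on $n$.

**Theorem 2** *Assume (A) and (S). For $n$ large enough, all $1\le k\le k_n^2$ and all $0<v\le k_nv_n$,*
$$\widehat\Lambda_n(v,k)=kv^2Q_k+\sum_{H\in\mathcal H}g_H(vk^H)+\mathcal E_n(v,k),\qquad\mathbb E|\mathcal E_n(v,k)|\le\frac{v_n^{5/2}}{\sqrt n}. \tag{3.4}$$
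*Moreover $\mathbb E|Q_k-C|\le K\sqrt{k/n}$.*

One lag is no longer enough for de-biasing. For a fractional Brownian component, $g_H(v)$ is a multiple of $n^{1-2H}v^2$. It cannot be told apart from $Cv^2$ by changing $v$, and the resulting bias exceeds $n^{-1/2}$ when $H<3/4$.

## 4 Efficient estimators

Let $\mathbb L$ be the Hilbert space of even sequences $\mathbf x=(\mathbf x_j)_{j\in\mathbb Z}$ with $\|\mathbf x\|^2=\sum_j\mathbf x_j^2<\infty$. We use the sequences
$$\mathbf e_j=1_{\{j=0\}},\qquad\mathbf r^H_j=\tfrac12\big(|j+1|^{2H}-2|j|^{2H}+|j-1|^{2H}\big),\qquad\dot{\mathbf r}^H=\partial_H\mathbf r^H.$$
The last two belong to $\mathbb L$ when $H<3/4$. We set
$$\mathcal T=\mathrm{span}\{\mathbf r^H,\dot{\mathbf r}^H:\ H\in\mathcal H,\ H<3/4\},\qquad V(\mathcal H)=\frac2{\mathrm{dist}(\mathbf e,\mathcal T)^2}. \tag{4.1}$$
This constant is finite by Lemma 11. Since $\langle\mathbf e,\mathbf r^H\rangle=1$, it equals $2$ if no index is below $3/4$, and is larger otherwise.

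The estimator is built in three steps. It is set to $0$ if one of them is not well defined.

**Step 1 - indices:** For a function $f(v,k)$, let
$$D_hf(v,k)=f(v,k)-f(2^{-h}v,2k).$$
These operators commute, and $D_h$ annihilates every function of $vk^h$. Eliminating unknown functions by successive differences is the classical device of the Darmois–Skitovich theorem, see [14].

Put $u_n=v_n/k_n$ and $\varepsilon_n=v_n^2/\sqrt{nk_n}$. For $p\ge0$ with $2^p\le\ell$ and $h\in[\frac12,1]^p$, let
$$R_n(h)=1+\frac1{\varepsilon_n}\sum_{j\ge0:\,2^j\le\ell}\ \int_{1/n}^{u_n}\big|D_{1/2}D_{h_1}\cdots D_{h_p}\widehat\Lambda_n(v,2^jk_n)\big|\,\frac{dv}v. \tag{4.2}$$
Let $(\widehat p,\widehat h)$ be a measurable minimizer of $\theta_n^pR_n(h)$, and set
$$\widehat{\mathcal H}=\{3/4\}\cup\{\widehat h_j:\ |\widehat h_j-3/4|>1/\ell\}.$$

**Step 2 - weights:** Let $N=[\ell]$ and
$$\mathbf f^k_j=\frac{4(k-|j|)_+-(2k-|j|)_+}{2k}.$$
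For a finite set $\mathcal S\subset(1/2,1]$, let $w(\mathcal S)\in\mathbb R^N$ minimize $\|\sum_{k\le N}w_k\mathbf f^k\|$ under the constraints
$$\sum_kw_k=1,\qquad\sum_kw_kk^{2h-1}=\sum_kw_kk^{2h-1}\log k=0\quad(h\in\mathcal S). \tag{4.3}$$
We take $\widehat w=w(\widehat{\mathcal H})$.

**Step 3 - de-biasing:** Let $S_af(v)=f(av)$. The finite linear combinations $P$ of the dilations $S_a$ form a commutative algebra. The number $[P]$ defined by $Pv^2=[P]v^2$ is linear and multiplicative in $P$.

Let $d=2|\widehat{\mathcal H}|$. We define a $d\times d$ matrix $A$ and a vector $A'$ over this algebra, with rows indexed by $(h,j)\in\widehat{\mathcal H}\times\{0,1\}$:
$$A_{(h,j),k}=(\log k)^jS_{k^h}\quad(1\le k\le d),\qquad A'_{(h,j)}=\sum_{k=1}^N\frac{\widehat w_k}k(\log k)^jS_{k^h}.$$
With $\mathrm{adj}A$ denoting the adjugate matrix, we set
$$P_k=\frac1{[\det A]}\Big(\frac{\widehat w_k}k\det A-1_{\{k\le d\}}\big((\mathrm{adj}A)A'\big)_k\Big),\qquad1\le k\le N.$$
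We have $A\,\mathrm{adj}A=(\det A)\,\mathrm{Id}$, and $[A'_{(h,j)}]=0$ by (4.3). Therefore
$$k[P_k]=\widehat w_k,\qquad\sum_{k=1}^N(\log k)^jP_kS_{k^h}=0\quad(h\in\widehat{\mathcal H},\ j=0,1). \tag{4.4}$$
The constraints (4.3) removed quadratic functions of $vk^h$. The operator identities (4.4) remove all functions of $vk^h$.

Finally, fix a $C^2$ function $\kappa$ on $(0,\infty)$, supported in $[1,2]$, with $\int y\kappa(y)\,dy=1$. The estimator is
$$\widehat C_n=\sum_{k=1}^N\mathcal I\big(P_k\widehat\Lambda_n(\cdot,k)\big),\qquad\text{where }\ \mathcal If=\frac1{v_n^2}\int f(v_ny)\,\kappa(y)\,\frac{dy}y. \tag{4.5}$$
Its variance is estimated by
$$\widehat V_n=2\Big\|\sum_k\widehat w_k\mathbf f^k\Big\|^2\cdot\frac1{12n}\sum_{i\in I}\big(\sqrt n\,|\nabla^1_iX|\wedge\ell\big)^4.$$

**Theorem 3** *Assume (A) and (S). Then $\sqrt n\,(\widehat C_n-C)$ converges stably in law to a variable which, conditionally on $\mathcal F$, is centered Gaussian with variance*
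$$V(\mathcal H)\int_0^1c_s^2\,ds.$$
*Furthermore $\widehat V_n$ converges in probability to this variance. So if $C>0$ a.s., then $\sqrt{n/\widehat V_n}\,(\widehat C_n-C)$ converges in law to $\mathcal N(0,1)$.*

For the lower bound, consider a process satisfying (A) and (S) which has the form
$$X=\sqrt c\,W+\sum_{H\in\mathcal H,\ H<3/4}\gamma_HB^H+U. \tag{4.6}$$
Here $c$ and the $\gamma_H$ are positive constants, the $B^H$ are standard fractional Brownian motions, and $W$, the $B^H$ and $U$ are independent. The term $U$ collects everything else and may be $0$. The $\gamma_H$ may be arbitrarily small.

For a real vector $\tau=(t,(y_H,z_H)_{H<3/4})$, let $\mathbb P_{n,\tau}$ be the law obtained by leaving $U$ unchanged and replacing $c$, $H$ and $\gamma_H^2$ in (4.6) by
$$c_n=c+\frac t{\sqrt n},\qquad H_n=H+z_Hn^{2H-3/2},\qquad(\gamma_H^2+y_Hn^{2H-3/2})\,n^{2(H_n-H)}.$$
These parameters converge to the original ones.

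**Theorem 4** *Consider the model (4.6).*

*(a) Suppose that $\widetilde C_n$ is regular, that is, $\sqrt n(\widetilde C_n-c_n)$ has the same limit law under $\mathbb P_{n,\tau}$ for all $\tau$. Then this law is the convolution of $\mathcal N(0,V(\mathcal H)c^2)$ with a probability measure.*

*(b) For arbitrary estimators, with the supremum taken over finite sets $F$,*
$$\sup_F\ \liminf_n\ \max_{\tau\in F}\ n\,\mathbb E_{n,\tau}(\widetilde C_n-c_n)^2\ge V(\mathcal H)c^2.$$

*(c) The estimators $\widehat C_n$ are regular, with limit law $\mathcal N(0,V(\mathcal H)c^2)$.*

Our last result shows that (2.3) cannot simply be deleted.

**Theorem 5** *Let $H\in(1/2,1)$. There is a pure-jump martingale $Y$, independent of $W$ and satisfying (S)(i) with index $H$, with the following property. In the model $X=\sqrt c\,W+Y$, no estimators $\widetilde C_n$ make $\sqrt n(\widetilde C_n-c)$ tight for every $c\in[1,2]$.*

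**Remark 6** When $M=0$, Theorem 3 needs neither the grid condition of [13] nor symmetric jumps, and gives the classical variance if all $\beta_l\le4/3$. For larger $\beta_l$, the estimators of [3, 12, 13] can have a smaller variance than ours, because they exploit the stable law. By Theorem 4, no regular estimator can do better than ours once arbitrarily small fractional Brownian motions with the same indices are added.

The lower bound is proved for constant volatility. Theorem 3 holds for each fixed model, and we claim no uniformity as indices merge or new ones appear. The tuning sequences are chosen for the asymptotic argument and are not meant as a finite-sample recommendation.

## 5 Proofs

Throughout, $n$ is large. The constants $K<\infty$ and $\eta>0$ depend only on the model and on $\kappa$, and may change from line to line.

### 5.1 Estimates

In Sections 5.1 and 5.2 we fix $k\le k_n^2$ and $v\le k_nv_n$, and put $u=v\sqrt n$. All bounds are uniform in $k$, $v$ and $i\in I$. We write $x\lesssim y$ for $x\le k_n^Ky$. By (3.1), $n^{-\eta}\le v_n^4$.

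Let $\psi_i=1_{((i+k)/n,(i+2k)/n]}-1_{(i/n,(i+k)/n]}$ and
$$x_i=u\sigma_{i/n}\nabla^k_iW,\qquad y_i=u\nabla^k_iX^c,\qquad\pi_i=u\iint\psi_i(s)\,\delta(\tfrac in,z)\,(\underline p-\underline q)(ds,dz),$$
$$z_i=u\sum_m\gamma^m_{i/n}\nabla^k_iY^m,\qquad o_i=u\nabla^k_iX-y_i-\pi_i-z_i.$$
We put $\zeta_i=e^{\mathrm i(x_i+\pi_i)}$ and $\xi_i=e^{\mathrm iz_i}$. By (S)(iii), $\xi_i$ is $\mathcal F_{i/n}$-measurable. With $G_t=\int(1-\cos(u\delta(t,z)))\,\lambda(dz)$, we have
$$\omega_i:=\mathbb E(\zeta_i\mid\mathcal F_{i/n})=\exp\Big(-kv^2c_{i/n}-\frac{2k}nG_{i/n}\Big),\qquad\mu_i:=\mathbb E(\xi_i\mid\gamma)=\prod_m\varphi_m\big(vk^{H_m}n^{1/2-H_m}\gamma^m_{i/n}\big).$$
Finally, let $\phi_i=\omega_i\mu_i$ and $\vartheta_i=\xi_i-\mu_i$.

**Lemma 7** *We have*
$$\|x_i\|_6+\|y_i\|_6\lesssim v_n,\qquad\|y_i-x_i\|_2\lesssim v_nn^{-1/2}, \tag{5.1}$$
$$\mathbb E|\pi_i|\le n^{-\eta},\qquad\mathbb E(|z_i|\mid\gamma)\le n^{-\eta},\qquad\mathbb E(1\wedge|o_i|)\le n^{-1/2-\eta}, \tag{5.2}$$
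$$|1-\omega_i|+|1-\mu_i|\lesssim v_n^2,\qquad\|\omega_i-\omega_{i'}\|_2+\|\mu_i-\mu_{i'}\|_2\lesssim v_n^2\sqrt{|i-i'|/n}, \tag{5.3}$$
$$\Big|\frac1n\sum_{i\in I}\big(\Phi(\phi_i)-kv^2c_{i/n}\big)-\sum_{H\in\mathcal H}g_H(vk^H)\Big|\le n^{-1/2-\eta}. \tag{5.4}$$

**Proof.** The Burkholder–Davis–Gundy inequality gives (5.1). It also gives $\mathbb E|f*(\underline p-\underline q)|^{r'}\le K\,\mathbb E(|f|^{r'}*\underline q)$ for predictable $f$, see [10, Section 2.1]. Hence $\|\pi_i\|_{r'}\lesssim n^{1/2-1/r'}$. Self-similarity gives $\mathbb E(|z_i|\mid\gamma)\lesssim\sum_mn^{1/2-H_m}$.

The variable $o_i$ is a sum of four kinds of terms.

- The drift term is $u\int\psi_i(s)(b_s-b_{i/n})\,ds$, with $L^1$ norm $\lesssim n^{-1}$.
- The term containing $\delta(s,z)-\delta(i/n,z)$ has $L^{r'}$ norm $\lesssim n^{-1/r'}$.
- The term containing $\delta'$ contributes at most $K(k/n)(1\vee u)^r\lesssim n^{r/2-1}$ to $\mathbb E(1\wedge|o_i|)$.
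- The error from freezing $\gamma^m$ has $L^1$ norm $\lesssim n^{-H_m}$, by (2.4).

All these exponents are below $-1/2$, which proves (5.2).

Next, $G_t\le Ku^{r'}$, and
$$\|G_t-G_s\|_2\le\Gamma|t-s|^{1/2}\int uJ\,(1\wedge uJ)\,d\lambda\le Ku^{r'}|t-s|^{1/2}.$$
Since $ku^{r'}/n\le n^{-\eta}$ and each $\varphi_m$ is Lipschitz, (5.3) follows.

For (5.4) we argue as in the proof of Lemma 7 of [13]. For $a\in(0,1]$, Fubini's theorem gives
$$G_t=\int_0^au\sin(ux)\,\overline F_t(x)\,dx+O(\overline F_t(a)).$$
An integration by parts gives $\int_0^au\sin(ux)x^{-\beta}dx=\chi(\beta)u^\beta+O(a^{-\beta})$. So by (2.2),
$$\Big|G_t-\sum_l\chi(\beta_l)\,a^l_t\,u^{\beta_l}\Big|\le K(a^{-2}+ua^{1-r}).$$
With $a=n^{-1/5}$ the right side is at most $n^{1/2-\eta}$. By (5.3) we have $\Phi(\phi_i)=-\log\omega_i-\log|\mu_i|$, and (5.4) follows from (3.3). $\square$

**Lemma 8** *Let $I'\subset I$ be an interval with first element $i_0$, and let $\alpha_i$ be $\sigma(\gamma)$-measurable variables with $|\alpha_i|\le2$. Then*
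$$\mathbb E\Big|\sum_{i\in I'}\alpha_i\vartheta_i\Big|^2\le|I'|\,n^{-\eta},\qquad\mathbb E\Big|\sum_{i\in I'}(\omega_i-\omega_{i_0})\vartheta_i\Big|\le|I'|\,n^{-1/2-\eta}. \tag{5.5}$$

**Proof.** Given $\gamma$, the variable $\xi_i$ is a product of $M$ independent factors of modulus $1$. So the conditional covariance of $\xi_i$ and $\xi_{i'}$ is bounded in modulus by the sum of the moduli of the covariances of the factors.

By self-similarity and stationarity of the increments, the $m$th covariance is the one in (2.3), with $t=|i-i'|/k\le n$ and $|x|,|y|\le\Gamma vk\,n^{1/2-H_m}\le n^{1/2-H_m}$. It is therefore at most $\Gamma t^{-1-\varpi}$ when $t\ge1$. By (5.2), the conditional covariance is also always at most $Kn^{-\eta}$. The sum over $i'$ of the smaller of these bounds is at most $Kk\,n^{-\eta\varpi/(1+\varpi)}$. This gives the first estimate.

Call $\Sigma(I')$ the second sum. It vanishes if $|I'|=1$. If $I'$ is cut into two halves $I_1,I_2$ with first elements $i_1<i_2$, then
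$$\Sigma(I')=\Sigma(I_1)+\Sigma(I_2)+(\omega_{i_2}-\omega_{i_1})\sum_{i\in I_2}\vartheta_i.$$
By (5.3), the first estimate and the Cauchy–Schwarz inequality, the last term has $L^1$ norm at most $|I'|n^{-1/2-\eta}$. We iterate over at most $K\log n$ levels and decrease $\eta$. $\square$

We also use an elementary fact. If $\chi_i$ is $\mathcal F_{(i+2k)/n}$-measurable and centered given $\mathcal F_{i/n}$, then terms at distance at least $2k$ are orthogonal, so that
$$\Big\|\sum_{i\in I'}\chi_i\Big\|_2\le\sqrt{4k|I'|}\ \max_i\|\chi_i\|_2. \tag{5.6}$$

### 5.2 Proof of Theorem 2

1) With $f(x)=\mathrm ix-x^2/2$, we have the identity
$$e^{\mathrm iu\nabla^k_iX}-\phi_i=\mathrm iy_i-q_i+d_i+\omega_i\vartheta_i+\varrho_i,$$
where
$$q_i=\tfrac12y_i^2-kv^2c_{i/n},\qquad d_i=(\zeta_i-\omega_i)\xi_i-f(x_i)-kv^2c_{i/n},$$
$$\varrho_i=e^{\mathrm iu\nabla^k_iX}-\zeta_i\xi_i-f(y_i)+f(x_i).$$

The variable $d_i$ is obtained by centering $\zeta_i\xi_i-1-f(x_i)$ given $\mathcal F_{i/n}$. The latter is bounded by $|x_i|^3+2\wedge|\pi_i+z_i|$. Hence $\|d_i\|_2\lesssim v_n^3$.

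The derivative of $s\mapsto e^{\mathrm i(s+\pi_i+z_i)}-f(s)$ is bounded by $s^2+2\wedge|\pi_i+z_i|$. Therefore
$$|\varrho_i|\le2\wedge|o_i|+|y_i-x_i|\,\big(x_i^2+y_i^2+2\wedge|\pi_i+z_i|\big),$$
and Lemma 7 gives $\|\varrho_i\|_1\lesssim v_n^3n^{-1/2}$.

We split $q_i=q_i'+q_i''$, with $q_i''=\frac{u^2}2\int_{i/n}^{(i+2k)/n}(c_s-c_{i/n})\,ds$. Then $q_i'$ is centered given $\mathcal F_{i/n}$, $\|q_i'\|_2\lesssim v_n^2$, and $\|q_i''\|_2\lesssim v_n^2n^{-1/2}$.

2) Fix a block $B$. A bar denotes the average over $B$, and the subscript $B$ denotes the value at its first element. We call a term negligible if its $L^1$ norm is $\lesssim v_n^3n^{-1/2}$.

By step 1 and the second part of (5.5), the argument of $\Phi$ in (3.2) equals, up to a negligible term,
$$\overline\phi+T_B,\qquad\text{where }\ T_B=\mathrm i\overline y-\overline q+\overline d+\omega_B\overline\vartheta.$$
The sum $\sum_{i\in B}\nabla_i^kX^c$ telescopes to $2k$ increments of $X^c$ over intervals of length $k/n$. Hence $\|\overline y\|_2\lesssim v_nn^{-1/2}$. With (5.3), (5.5) and (5.6) we obtain
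$$\|T_B\|_2+\max_{i\in B}\|\phi_i-\phi_B\|_2\lesssim v_n^2n^{-1/4}.$$

The function $\Phi$ is Lipschitz on $\mathbb C$ and smooth on $\{|z|>1/2\}$. So for $|z_0-1|\le1/4$ and all $z\in\mathbb C$,
$$|\Phi(z_0+z)-\Phi(z_0)+\mathrm{Re}(z/z_0)|\le K|z|^2.$$
We discard the negligible term by the Lipschitz property. We then expand $\Phi(\overline\phi+T_B)$ and each $\Phi(\phi_i)$ around $z_0=\phi_B$. Up to a negligible term, the value of $\Phi$ for the block is $\overline{\Phi(\phi)}-\mathrm{Re}(T_B/\phi_B)$.

Now $\overline y$ is real and $|1/\phi_B-1|\lesssim v_n^2$. So $\mathrm{Re}(\mathrm i\overline y/\phi_B)$ and $(1/\phi_B-1)\overline{q''}$ are negligible. What remains is
$$\overline{\Phi(\phi)}+\overline q+\mathrm{Re}\Big\{\Big(\frac1{\phi_B}-1\Big)\overline{q'}-\frac{\overline d}{\phi_B}\Big\}-\mathrm{Re}\frac{\overline\vartheta}{\mu_B}.$$

3) We multiply by $|B|/n$ and sum over the blocks. The terms in braces have a negligible sum by (5.6) with $I'=I$, because $\phi_B$ is $\mathcal F_{i/n}$-measurable for $i\in B$. The last terms have a negligible sum by the first part of (5.5).

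Since $\frac1{2n}\sum_{i\in I}y_i^2=kv^2Q_k$, (5.4) shows that the first two terms give the main part of (3.4). Thus $\mathbb E|\mathcal E_n(v,k)|\lesssim v_n^3n^{-1/2}$, and (3.1) yields (3.4).

For the last claim, apply (5.6) to $(\nabla_i^kX^c)^2-\int_{i/n}^{(i+2k)/n}c_s\,ds$, whose $L^2$ norm is at most $Kk/n$. Then note that $\frac1{2k}\sum_{i\in I}\int_{i/n}^{(i+2k)/n}c_s\,ds=C+O(k_n^2/n)$. $\square$

### 5.3 Locating the indices

From now on, $x\preceq y$ means $x\le\ell^Ky$. For a function $g$ of one variable we put
$$|g|_a=\int_0^a|g(x)|\,x^{-1-1/\ell}\,dx,\qquad\partial_tg(x)=g(x)-g(2^tx).$$
The weight $x^{-1/\ell}$ lies between $1$ and $e$ on $[1/n,1]$. We have $|S_{a'}g|_a=a'^{1/\ell}|g|_{aa'}$. Hence $|S_{2^t}g|_a$ is at least $2^{t/\ell}|g|_a$ if $t\ge0$, and at most $2^{t/\ell}|g|_a$ if $t\le0$. When $|g|_a<\infty$, the triangle inequality gives in both cases
$$|\partial_tg|_a\ge\frac{|t|}{2\ell}\,|g|_a\qquad(|t|\le1). \tag{5.7}$$
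This inequality takes the place of a smoothness assumption on $g_H$.

We measure the strength of the index $H$ by
$$s_H=|g_H|_{u_nk_n^H}/\varepsilon_n.$$

**Lemma 9** *We have $0\le g_H(x)\le Kx$ on $(0,1]$, and*
$$|g_H|_{aa'}\le8a'^2\,|g_H|_a\qquad(a'\ge1,\ aa'\le1/2). \tag{5.8}$$
*If $H<3/4$, then $\mathbb P(s_H\ge n^\eta)\to1$.*

**Proof.** The first claim holds because $\varphi_m$ is Lipschitz and $\beta_l\ge1$.

The function $|\varphi_m|^2$ is a real characteristic function, and $1-\cos jx\le j^2(1-\cos x)$ for integers $j$. Also $y\le-\log(1-y)\le2y$ on $[0,\frac12]$. Hence $g_H(jx)\le2j^2g_H(x)$ whenever $jx\le1$. Taking $j=\lceil a'\rceil$ gives (5.8).

The variable $\nabla Y^m(0)=Y_2^m-2Y^m_1$ is not constant. Indeed, $\mathbb EY_2^m=2\mathbb EY^m_1=2^{H_m}\mathbb EY^m_1$ shows that its mean is $0$, while $Y_2^m=2Y_1^m$ would contradict $\mathbb E|Y^m_2|=2^{H_m}\mathbb E|Y^m_1|>0$. So $1-|\varphi_m(y)|^2\ge y^2/K$ near $0$.

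Since also $y^{\beta_l}\ge y^2$ on $[0,1]$, we get $g_H(x)\ge\Theta_n\,x^2n^{1-2H}/K$. Here $\Theta_n$ is a Riemann sum for one of the positive integrals $\int_0^1(\gamma^m_t)^2dt$ or $\int_0^1a^l_t\,dt$, and converges to it in probability. Thus $s_H\ge\Theta_n(n/k_n)^{3/2-2H}/K$, which gives the last claim. $\square$

**Lemma 10** *Let $\overline p=|\mathcal H|$. With probability tending to $1$, there are a set $\mathcal S$ with*
$$\{3/4\}\cup\{H\in\mathcal H:H<3/4\}\ \subset\ \mathcal S\ \subset\ \mathcal H\cup\{3/4\} \tag{5.9}$$
*and a bijection $H\mapsto\widehat H$ from $\mathcal S$ onto $\widehat{\mathcal H}$, which fixes $3/4$, such that*
$$|\widehat H-H|\preceq\frac1{\theta_n}\ \text{ and }\ s_H|\widehat H-H|\preceq\theta_n^{\overline p}\quad(H\in\mathcal H\cap\mathcal S),\qquad s_H\preceq\theta_n^{\overline p}\quad(H\in\mathcal H\setminus\mathcal S). \tag{5.10}$$

**Proof.** 1) Let $\Psi(v,k)=\sum_Hg_H(vk^H)$, and let $R_n^0(h)$ be defined by (4.2) with $\Psi$ instead of $\widehat\Lambda_n$. The operator $D_{1/2}$ annihilates $kv^2C$, and the product of operators in (4.2) has at most $2\ell$ terms. So for all admissible $p$ and $h$ simultaneously,
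$$|R_n(h)-R^0_n(h)|\preceq\frac1{\varepsilon_n}\sum_k\int_{n^{-2}}^{u_n}\big(kv^2|Q_k-C|+|\mathcal E_n(v,k)|\big)\frac{dv}v.$$
The sum is over the lags $k=2^jk_n\le2\ell^2k_n$. By Theorem 2 and the identity $\varepsilon_n=u_n^2k_n^{3/2}/\sqrt n$, the expectation of the right side is $\preceq1$. Both criteria are at least $1$. Hence, with probability tending to $1$,
$$R_n(h)\preceq R_n^0(h)\preceq R_n(h)\qquad\text{for all }p,h.$$
We work on this event and on the events of Lemma 9.

2) Suppose that $h$ lists a subset $\mathcal G$ of $\mathcal H$. The terms of $\Psi$ with $H\in\mathcal G$ are annihilated, and (5.8) bounds the others. Thus
$$R_n(h)\preceq1+\sum_{H\in\mathcal H\setminus\mathcal G}s_H. \tag{5.11}$$
Taking $\mathcal G=\mathcal H$ shows that $\theta_n^{\widehat p}R_n(\widehat h)\preceq\theta_n^{\overline p}$. By (3.1),
$$\widehat p\le\overline p,\qquad R_n(\widehat h)\preceq\theta_n^{\overline p}. \tag{5.12}$$

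3) We claim that for $p\le\overline p$, $h\in[\frac12,1]^p$ and $H\in\mathcal H$,
$$s_H\prod_{j=1}^p|H-h_j|\preceq R_n(h). \tag{5.13}$$
Let $F=D_{1/2}D_{h_1}\cdots D_{h_p}\Psi$. For $j\le\overline p$ we have $|F(\cdot,2^jk_n)|_{u_n}\le K\varepsilon_nR_n^0(h)$. Indeed, by Lemma 9 the interval $(0,1/n)$ contributes at most $Kk_n/n\le\varepsilon_n$.

Let $F'$ be obtained by applying to $F$ all the operators $D_{H'}$ with $H'\in\mathcal H\setminus\{H\}$. Dilations by factors below $1$ do not increase $|\cdot|_{u_n}$, so $|F'(\cdot,k_n)|_{u_n}\le K\varepsilon_nR^0_n(h)$.

On the other hand, only the term of index $H$ survives in $F'$:
$$F'(v,k_n)=\Big(\prod_t\partial_t\Big)g_H\,(vk_n^H).$$
Here $t$ runs over $H-\frac12$, the numbers $H-h_j$ and the numbers $H-H'$. Repeated use of (5.7) gives
$$|F'(\cdot,k_n)|_{u_n}\ge\varepsilon_ns_H\prod_t\frac{|t|}{2\ell}.$$
The numbers $H-\frac12$ and $H-H'$ are fixed and nonzero, so (5.13) follows.

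4) Let $\mathcal G$ consist of the $\widehat p$ elements of $\mathcal H$ with the largest strengths. If $\widehat p\ge1$, compare the minimizer with the vector listing the $\widehat p-1$ strongest indices. By (5.11), $\theta_nR_n(\widehat h)\preceq1+\min_{H\in\mathcal G}s_H$. Since $R_n\ge1$, (3.1) lets us drop the term $1$. Then (5.13) gives
$$\prod_j|H-\widehat h_j|\preceq R_n(\widehat h)/s_H\preceq1/\theta_n\qquad(H\in\mathcal G).$$

So each $H\in\mathcal G$ is within $o(1)$ of some $\widehat h_j$. The elements of $\mathcal H$ are distinct and fixed, and $|\mathcal G|=\widehat p$. This therefore matches $\mathcal G$ bijectively with the coordinates of $\widehat h$.

All unmatched factors in (5.13) are now bounded away from $0$. Together with (5.12), this proves (5.10) with $\mathcal G$ in place of $\mathcal S$, also when $\widehat p=0$. By Lemma 9 and (3.1), $\mathcal G$ contains every $H\in\mathcal H$ below $3/4$.

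Finally, the definition of $\widehat{\mathcal H}$ adds $3/4$ and deletes only the estimate matched with $3/4$, if there is one. We take $\mathcal S=\mathcal G\cup\{3/4\}$. $\square$

### 5.4 Proof of Theorem 3

Let $\Pi$ be the orthogonal projection of $\mathbb L$ onto $\mathcal T^\perp$. We use the classical fact that a nonzero real exponential polynomial with $d$ coefficients has at most $d-1$ real zeros. Applied in the variable $\log k$, it shows that $[\det A]\ne0$. It also shows that the first $2|\mathcal S|+1$ columns of the system (4.3) form an invertible matrix.

**Lemma 11** *We have $\Pi\mathbf e\ne0$. Put $\mathbf f^*=\Pi\mathbf e/\|\Pi\mathbf e\|^2$, so that $2\|\mathbf f^*\|^2=V(\mathcal H)$. For each fixed set $\mathcal S$ satisfying (5.9),*
$$\sum_{k\le N}w_k(\mathcal S)\,\mathbf f^k\to\mathbf f^*\quad\text{in }\mathbb L.$$
*In a fixed neighborhood of $\mathcal S$, the vector $w$ and its derivatives with respect to the indices are $\preceq1$.*

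**Proof.** 1) If $\mathbf x=\sum_{k\le N}w_k\mathbf f^k$, then for $j\ge1$
$$j\,(\mathbf x_{j+1}-2\mathbf x_j+\mathbf x_{j-1})=2w_j-w_{j/2},$$
with $w_{j/2}=0$ for odd $j$. Hence $\max_k|w_k|\le4N\|\mathbf x\|$. So the $\mathbf f^k$ are linearly independent, and their Gram matrix $\mathsf G$ and its inverse have norms $\preceq1$.

If $\mathsf R$ is the matrix of (4.3), then
$$w=\mathsf G^{-1}\mathsf R^\top(\mathsf R\mathsf G^{-1}\mathsf R^\top)^{-1}(1,0,\dots,0)^\top.$$
The smallest singular value of $\mathsf R$ is bounded below near $\mathcal S$, because of its first columns. This proves the last claim.

2) The span $\mathcal V$ of all the $\mathbf f^k$ is dense in $\mathbb L$. Indeed, let $\mathbf x\perp\mathcal V$ and put $m(k)=\sum_j(k-|j|)_+\mathbf x_j$. Then $m(2k)=4m(k)$ for all $k$, whereas $m(k)=O(k^{3/2})$. So $m=0$, and taking second differences gives $\mathbf x=0$.

3) Let $\mathcal V_0\subset\mathcal V$ be the common kernel of the linear forms
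$$\mathbf f^k\mapsto k^{2h-1}(\log k)^j,\qquad h\in\mathcal S,\ j=0,1.$$
From $\sum_j(k-|j|)_+\mathbf r_j^h=k^{2h}$ we get
$$\langle\mathbf f^k,\mathbf r^h\rangle=\tfrac12(4-4^h)\,k^{2h-1}.$$
Differentiating in $h$, we see that the forms with $h<3/4$ span the same space as the scalar products with elements of $\mathcal T$. In particular $\mathcal T\perp\mathcal V_0$. Also $\mathbf e\notin\mathcal T$, since $\langle\mathbf f^k,\mathbf e\rangle=1$ for all $k$ and all indices exceed $1/2$.

Conversely, let $\mathbf x\perp\mathcal V_0$. On $\mathcal V$, the form $\langle\cdot,\mathbf x\rangle$ is then a linear combination of the forms above. But
$$|\langle\mathbf f^k,\mathbf x\rangle|\le\sum_{|j|<2k}|\mathbf x_j|=o(\sqrt k),$$
so no form with $h\ge3/4$ occurs in this combination. By step 2, $\mathbf x\in\mathcal T$. Hence the closure of $\mathcal V_0$ is $\mathcal T^\perp$.

4) Let $\Pi_N$ be the projection onto $\mathcal V_0\cap\mathrm{span}(\mathbf f^1,\dots,\mathbf f^N)$. The element of this space with smallest norm subject to $\langle\cdot,\mathbf e\rangle=1$ is $\Pi_N\mathbf e/\|\Pi_N\mathbf e\|^2$. By step 3, $\Pi_N\mathbf e\to\Pi\mathbf e$. $\square$

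With $\Delta_i=X^c_{i/n}-X^c_{(i-1)/n}$, we define for $\mathbf x\in\mathbb L$
$$T_n(\mathbf x)=\sqrt n\,\Big(\sum_{i,i'=1}^n\mathbf x_{i-i'}\Delta_i\Delta_{i'}-\mathbf x_0C\Big).$$
The next lemma is the usual limit theorem for realized autocovariances, compare [2], under our assumptions.

**Lemma 12** *We have $\|T_n(\mathbf x)\|_2\le K\|\mathbf x\|$. Moreover $T_n(\mathbf x)$ converges stably in law to an $\mathcal F$-conditionally centered Gaussian variable with variance $2\|\mathbf x\|^2\int_0^1c_s^2\,ds$.*

**Proof.** By Itô's formula, $T_n(\mathbf x)=\int_0^1\Xi^n_s\,dW_s$, where for $s\in(\frac{i-1}n,\frac in]$
$$\Xi^n_s=2\sqrt n\,\sigma_s\Big(\mathbf x_0\,(X^c_s-X^c_{(i-1)/n})+\sum_{1\le j<i}\mathbf x_j\Delta_{i-j}\Big).$$
The increments are orthogonal and $\sigma$ is bounded, which gives the first claim.

By this bound, we may assume that $\mathbf x_j=0$ for $|j|\ge j_0$. For $i\ge j_0$, replace $\sigma$ everywhere in $\Xi_s^n$ by $\sigma_{(i-j_0)/n}$. The error tends to $0$ in $L^2(ds\otimes\mathbb P)$.

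After this replacement, the integrals of $\Xi^n$ and $(\Xi^n)^2$ over the $i$th interval have $\mathcal F_{(i-j_0)/n}$-conditional means $0$ and $2\|\mathbf x\|^2c_{(i-j_0)/n}^2/n$. Their $L^2$ norms are $O(1/n)$. The orthogonality argument of (5.6) gives, for each $t$ and in probability,
$$\int_0^t\Xi^n_s\,ds\to0,\qquad\int_0^t(\Xi^n_s)^2ds\to2\|\mathbf x\|^2\int_0^tc_s^2\,ds.$$
For integrals with respect to $W$, these two conditions imply the stated stable convergence, by Jacod's theorem [9]. $\square$

**Proof of Theorem 3.** We work on the event of Lemma 10. There $d\le2\overline p+2$, and $[\det A]$ is bounded away from $0$. By Lemma 11 we can write
$$P_k=\sum_\nu\alpha_{k\nu}S_{\exp(t_{k\nu})},\qquad\sum_{k,\nu}|\alpha_{k\nu}|\preceq1,\qquad0\le t_{k\nu}\le K\log\ell.$$
We insert (3.4) into (4.5) and treat its three terms in turn.

1) The contribution of $\mathcal E_n$ is
$$\preceq v_n^{-2}\sum_{k\le N}\int_{v_n}^{k_nv_n}|\mathcal E_n(v,k)|\,\frac{dv}v.$$
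The expectation of the right side is $\preceq\sqrt{v_n/n}$. So this contribution is $o_{\mathbb P}(n^{-1/2})$.

2) The contribution of the index $H$ is
$$\mathcal B_H=\sum_{k,\nu}\alpha_{k\nu}F_H(t_{k\nu}+H\log k),\qquad F_H(t)=\frac1{v_n^2}\int g_H(v_ny)\,\kappa(e^{-t}y)\,\frac{dy}y.$$
The function $F_H$ is $C^2$. For $0\le t\le K\log\ell$, (5.8) gives
$$|F_H(t)|+|F_H''(t)|\le Kv_n^{-2}\,|g_H|_{2e^tv_n}\preceq v_n^{-2}k_n^{2-2H}\varepsilon_ns_H=n^{-1/2}k_n^{3/2-2H}s_H.$$
If $H\in\mathcal S$, we expand $F_H$ around $t_{k\nu}+\widehat H\log k$. The terms of order $0$ and $1$ each sum to zero, by the two operator identities in (4.4). Hence
$$\sqrt n\,|\mathcal B_H|\preceq k_n^{3/2-2H}s_H\times\begin{cases}|\widehat H-H|^2&\text{if }H\in\mathcal S,\\1&\text{if }H\notin\mathcal S.\end{cases}$$
We now use (5.10) and (3.1).

- If $H<3/4$, then $H\in\mathcal S$ and $s_H\ge n^\eta$. The bound is $\preceq k_n\theta_n^{2\overline p}n^{-\eta}$, and tends to $0$.
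- If $H=3/4$, then $\widehat H=H$ and $\mathcal B_H=0$.
- If $H>3/4$, the bound is $\preceq k_n^{3/2-2H}\theta_n^{\overline p}$ whether or not $H\in\mathcal S$, and tends to $0$.

3) By (4.4), the first term of (3.4) contributes $\sum_k\widehat w_kQ_k$. Lemmas 10 and 11 give $|\widehat w-w(\mathcal S)|\preceq1/\theta_n$. Both vectors have sum $1$, and $\mathbb E|Q_k-C|\le K\sqrt{k/n}$. So
$$\sqrt n\,(\widehat C_n-C)=\sqrt n\sum_kw_k(\mathcal S)(Q_k-C)+o_{\mathbb P}(1).$$

The sequence $2k\,\mathbf f^k$ is the autocorrelation of the filter made of $k$ entries $-1$ followed by $k$ entries $+1$. Expanding the squares in $Q_k$ thus gives $\sqrt n(Q_k-C)=T_n(\mathbf f^k)$, up to boundary terms with $L^1$ norm at most $Kk\,k_n^2/\sqrt n$.

The random set $\mathcal S$ takes finitely many values, and Lemma 11 gives the same limit for each of them. By the first part of Lemma 12,
$$\sqrt n\,(\widehat C_n-C)=T_n(\mathbf f^*)+o_{\mathbb P}(1). \tag{5.14}$$
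The second part of Lemma 12 gives the stable convergence.

4) The same arguments show that $2\|\sum_k\widehat w_k\mathbf f^k\|^2\to V(\mathcal H)$ in probability. Lemma 7 with $k=1$ and $v=v_n$ gives
$$\mathbb E\big(1\wedge\sqrt n\,|\nabla_i^1X-\sigma_{i/n}\nabla_i^1W|\big)\le n^{-\eta}.$$
Since $|(|x|\wedge\ell)^4-(|y|\wedge\ell)^4|\le4\ell^4(1\wedge|x-y|)$, we may replace $\nabla^1_iX$ by $\sigma_{i/n}\nabla^1_iW$ in $\widehat V_n$. We have $\mathbb E(\sqrt n\,\nabla^1_iW)^4=12$. So by (5.6), the second factor of $\widehat V_n$ tends to $\int_0^1c_s^2\,ds$. $\square$

### 5.5 Proofs of the lower bounds

**Proof of Theorem 4.** We let the statistician observe $U$ as well, which can only strengthen (a) and (b). The likelihood ratios are then those of the Gaussian vector formed by the $n$ increments of $\sqrt n\,(X-U)$. Let $\Sigma_\tau$ be its covariance matrix.

Let $\mathsf T(\mathbf x)$ be the $n\times n$ matrix with entries $\mathbf x_{i-i'}$. For $\mathbf x\in\mathbb L$, its Frobenius and operator norms satisfy
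$$\|\mathsf T(\mathbf x)\|_F\le\sqrt n\,\|\mathbf x\|,\qquad\frac{\|\mathsf T(\mathbf x)\|_F}{\sqrt n}\to\|\mathbf x\|,\qquad\|\mathsf T(\mathbf x)\|_{op}\le\sum_{|j|<n}|\mathbf x_j|=o(\sqrt n).$$
The map $H\mapsto\mathbf r^H$ is continuously differentiable from $(\frac12,\frac34)$ into $\mathbb L$. Hence $\mathsf A:=\Sigma_\tau-\Sigma_0$ equals $\mathsf T(\mathbf x^n)/\sqrt n$, where
$$\mathbf x^n\to\mathbf x^\tau:=t\,\mathbf e+\sum_{H<3/4}\big(y_H\mathbf r^H+\gamma_H^2z_H\dot{\mathbf r}^H\big)\quad\text{in }\mathbb L.$$
In particular $\|\mathsf A\|_{op}\to0$ and $\|\mathsf A\|_F\to\|\mathbf x^\tau\|$.

Write $\Sigma_0=c\,\mathrm{Id}+\Theta$. The matrix $\Theta$ is nonnegative, with trace $\sum_H\gamma_H^2n^{2-2H}=o(n)$. Under $\tau=0$, the observed vector multiplied by $\Sigma_0^{-1/2}$ is
$$\mathsf Z=\mathsf N+\mathsf P\mathsf N+\mathsf P'\mathsf N',\qquad\mathsf P=\sqrt c\,\Sigma_0^{-1/2}-\mathrm{Id},\qquad\mathsf P'=\Sigma_0^{-1/2}\Theta^{1/2}.$$
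Here $\mathsf N$ is the vector of increments of $\sqrt n\,W$, and $\mathsf N'$ is an independent standard Gaussian vector.

The matrices $\mathsf P$ and $\mathsf P'$ have operator norms at most $1$ and squared Frobenius norms at most $\mathrm{tr}\,\Theta/c=o(n)$. Approximating $\mathbf x^\tau$ by finitely supported sequences, we deduce
$$\|\mathsf A\mathsf P\|_F+\|\mathsf A\mathsf P'\|_F\to0. \tag{5.15}$$

Let $\mathsf M=\Sigma_0^{-1/2}\mathsf A\Sigma_0^{-1/2}$. Its operator norm tends to $0$, and $\|\mathsf M-\mathsf A/c\|_F\to0$ by (5.15). After diagonalizing $\mathsf M$, a Taylor expansion gives
$$\log\frac{d\mathbb P_{n,\tau}}{d\mathbb P_{n,0}}=\tfrac12(\mathsf Z^\top\mathsf M\mathsf Z-\mathrm{tr}\,\mathsf M)-\tfrac14\|\mathsf M\|_F^2+o_{\mathbb P}(1).$$
The variance of a quadratic form in a standard Gaussian vector is twice the squared Frobenius norm of its symmetric matrix. So we may replace $\mathsf M$ by $\mathsf A/c$. By (5.15) we may then replace $\mathsf Z$ by $\mathsf N$, since both forms have the same mean. Therefore
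$$\log\frac{d\mathbb P_{n,\tau}}{d\mathbb P_{n,0}}=\frac{T_n(\mathbf x^\tau)}{2c^2}-\frac{\|\mathbf x^\tau\|^2}{4c^2}+o_{\mathbb P}(1).$$

By Lemma 12, this is local asymptotic normality on the space $\mathbb R\mathbf e+\mathcal T$, with squared information norm $\|\mathbf x\|^2/(2c^2)$. The parameter of interest is $t=\langle\mathbf x^\tau,\mathbf f^*\rangle$, and $\mathbf f^*$ belongs to this space. The efficient variance is thus $2c^2\|\mathbf f^*\|^2=V(\mathcal H)c^2$. The convolution theorem and the local asymptotic minimax theorem [17, Section 3.11] give (a) and (b).

By (5.14), $\sqrt n(\widehat C_n-c)$ and the log-likelihood ratio are jointly asymptotically Gaussian, with covariance $\langle\mathbf x^\tau,\mathbf f^*\rangle=t$. Le Cam's third lemma gives (c). $\square$

**Proof of Theorem 5.** 1) Put $\beta=1/H$. Let $\mathsf u$ be uniform on $[0,1]$, let $(\epsilon_j)_{j\in\mathbb Z}$ be independent fair $\{0,1\}$-valued variables independent of $\mathsf u$, and set $x_j=e^{-j-\mathsf u}$. Given these variables, let
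$$Y=\sum_j\epsilon_jx_jN^j,$$
where the $N^j$ are independent compound Poisson processes with rates $x_j^{-\beta}$ and standard normal jumps.

Since $\sum_jx_j^{-\beta}(x_j^2\wedge x_j)\le K$, the process $Y$ is an integrable pure-jump martingale with stationary increments. The random set $\{j+\mathsf u:\epsilon_j=1\}$ has a translation invariant law, so $Y$ is self-similar with index $H$.

2) Since $\beta>1$, we can choose $\rho$ with
$$\frac12<\frac3{8-2\beta}<\rho<\frac1{4-2\beta}.$$
Let $j=[\rho\log n]$, $x=x_j$ and $d_n=x^{2-\beta}$. Uniformly in $\mathsf u$, we have
$$\sqrt n\,d_n\to\infty,\qquad n^3x^{8-2\beta}\to0,\qquad nx^2\le n^{-\eta}.$$

Given $\mathsf u$, we compare volatility $c$ and $\epsilon_j=1$ with volatility $c'=c+d_n$ and $\epsilon_j=0$. Removing the other terms of $Y$ can only increase the total variation distance. The normalized increments are then i.i.d. In the second case their law is $\mathcal N(0,c')$. In the first case it is the mixture of the laws $\mathcal N(0,c'(1+\xi))$, where
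$$\xi=(nx^2\mathsf K-d_n)/c'$$
and $\mathsf K$ is Poisson with mean $x^{-\beta}/n$.

We have $\mathbb E\xi=0$ and $\mathbb E\xi^2\le nx^{4-\beta}$. A Chernoff bound gives $\mathbb P(|\xi|>\frac12)\le\exp(-1/(4nx^2))=o(1/n)$. So we may replace $\xi$ by $\widetilde\xi=\xi1_{\{|\xi|\le1/2\}}$, which satisfies $|\mathbb E\widetilde\xi|\le2\mathbb E\xi^2$.

With an independent copy $\widetilde\xi'$, the $\chi^2$ divergence for one increment is
$$\mathbb E(1-\widetilde\xi\widetilde\xi')^{-1/2}-1\le K(\mathbb E\xi^2)^2=o(1/n).$$
Hence the total variation distance between the two samples tends to $0$, uniformly in $\mathsf u$ and $c\in[1,3/2]$.

3) For any estimator, the probabilities of an error at least $d_n/2$ in the two cases therefore add up to at least $1-o(1)$. Let $\underline d_n$ be the minimum of $d_n$ over $\mathsf u$. Integrating over $\mathsf u$ and $c\in[1,3/2]$ gives
$$\liminf_n\int_1^2\mathbb P_c\big(|\widetilde C_n-c|\ge\underline d_n/2\big)\,dc\ge\frac14.$$
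Tightness for every $c$ would make this integral tend to $0$, by dominated convergence. $\square$

### 5.6 Proof of Proposition 1

In (a) and (b), property (S)(i) is classical. It suffices to check (2.3) for $t\ge4$ and $|x|,|y|\le1$. In case (a) the covariance vanishes.

In case (b), split $\nabla Y(t)$ into the integrals over $s\le2$ and over $s>2$. The second is independent of $\nabla Y(0)$. The first has a kernel of order $(t-s)^{H-1/\alpha-2}$, hence an $L^1$ norm at most $Kt^{H-2}$. So the covariance is at most $Kt^{H-2}$, and $H<1$.

In case (c), let $\|G\|$ be the total variation of $G$. The integrand is bounded by $\rho^H\|G\|$, and the integral of its modulus in $s$ is at most $t\rho^H\|G\|$. So it is square-integrable on $\{\rho\le1\}$ because $H>1/2$, and integrable on $\{\rho>1\}$ because $H<1$. Thus $Y_t$ is well defined and integrable. The intensity is invariant under shifts of $s$ and joint dilations of $(s,\rho)$, which gives (S)(i).

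Let $f_t(s,\rho,G)$ be the integrand of $\nabla Y(t)$. By the exponential formula for Poisson integrals, the covariance in (2.3) is at most
$$\int|e^{\mathrm ixf_0}-1|\,|e^{\mathrm iyf_t}-1|\;ds\,\rho^{-2}d\rho\,\mathbb Q(dG).$$
Only durations $\rho\ge t-2\ge1$ contribute. For these, with $\mathsf m$ the sum of $|\nu|$ and of the unit masses at the $\tau_j$,
$$|e^{\mathrm iyf_t}-1|\le2\,\mathsf m(\{\tau:\ s+\rho\tau\in[t,t+2]\}),$$
and the same holds at time $0$. Integrating in $s$, we bound the covariance by
$$8\int\mathbb Q(dG)\iint\mathsf m(d\tau)\,\mathsf m(d\tau')\int_0^\infty1_{\{|\rho(\tau'-\tau)-t|\le2\}}\,\frac{d\rho}{\rho^2}.$$
The inner integral equals $4(\tau'-\tau)_+/(t^2-4)$. Hence the covariance is at most $Kt^{-2}$. $\square$
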